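\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,numbers]{natbib}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\uS}{\underline{\mathbf{S}}}
\newcommand{\um}{\underline{m}}
\newcommand{\uR}{\underline{R}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Deformed Decompression from a Single Trace Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectrum of a large sample covariance matrix depends on the ratio of its
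dimension to the sample size. Deformed decompression, introduced by Ameli, van
der Heide, Hodgkinson and Mahoney, extrapolates the spectrum in this ratio,
using the theorem that the companion R-transform is proportional to it. Their
proof imports Silverstein's limit theorem, which carries all of the difficulty.
We give a short proof that uses no result from random matrix theory or free
probability. It rests on one trace identity, in which the error of the empirical
Stieltjes transform at a negative argument is multiplied by a factor that is
visibly at least one. This removes the need to derive an approximate fixed-point
equation and to analyze its solutions. The entries need only a finite variance,
and the population covariance may be non-diagonal, singular and unbounded.
\end{abstract}

\section{Introduction}

Covariance matrices in statistics and machine learning can be too large to
diagonalize, while their principal submatrices remain within reach.
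Decompression methods aim to recover the large spectrum from a small one
\cite{AFD,DD}. For sample covariance matrices, Ameli et al.\ \cite{DD} do this by
\emph{deformed decompression} (DD). Their main theorem states that multiplying
the aspect ratio by $\tau$ multiplies the companion R-transform by $\tau$. Their
flow equations, spectral curves and algorithms are derived from this rule.

The rule takes one line to verify once Silverstein's equation for the limiting
spectrum \cite{S95} is granted. A meaningful simplification must therefore
shorten the passage from the random matrix to that equation. The usual route
shows that the empirical Stieltjes transform nearly solves a nonlinear equation
in the complex plane, and then shows that near-solutions approach a unique
solution. We instead compare the empirical transform with an arbitrary positive
number. Their difference satisfies an exact linear relation, and the sign of its
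coefficient bounds the difference at once.

\paragraph{Contributions.}
We reprove \cite[Theorem~1]{DD} in full, including the almost sure existence of
the limiting laws. Specifically, we
\begin{itemize}
\item bound the error of the companion Stieltjes transform at every matrix size,
using one real trace identity and the fact that $\tr(\mat{A}\mat{B})\geq0$ for
positive semidefinite $\mat{A},\mat{B}$;
\item deduce the theorem without complex resolvent estimates, a stability or
complex uniqueness lemma, comparison with Gaussian matrices, or S-transforms.
\end{itemize}

Section~\ref{sec:related} compares the argument with earlier ones.
Section~\ref{sec:dd} states the results and explains the mechanism, and
Section~\ref{sec:conclusion} concludes. The whole proof is in
Appendices~\ref{app:tools} and~\ref{app:proof}. Appendix~\ref{app:remarks} holds
two remarks that the proof does not use.

\section{Background and Related Work}\label{sec:related}

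The limiting law goes back to Marchenko and Pastur \cite{MP}. Its companion is a
compound free Poisson law, whose R-transform is well known \cite{NS}, so we claim
no novelty for the statement or for formula \eqref{eq:R} below. The proof in
\cite{DD} quotes Silverstein's theorem and converts it successively into
statements about the S-transform, the companion S-transform and the companion
R-transform. The alternative explanation given there, through sums of rank-one
matrices, assumes Gaussian data and takes the compound free Poisson limit as
known.

Silverstein's proof \cite{S95} has the generality required. It truncates the
population matrix, truncates and recenters the data, and compares the resolvent
at a complex argument with a matrix built from the \emph{random} Stieltjes
transform. That matrix must be bounded and decoupled from each sample. The limit
is then identified by a uniqueness result from \cite{SB95}. Bai and Zhou
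\cite{BZ} allow dependent coordinates, but assume bounded population matrices and
a variance bound on quadratic forms, and also finish with a uniqueness argument.
Yaskov's short proof \cite{Y16} treats the identity population matrix, where the
limiting equation is quadratic. His universality principle \cite{Y14} reduces
more general populations to the Gaussian case, whose limit is then quoted.

\paragraph{Connection with Deterministic Equivalents.}
Our ingredients are familiar. The leave-one-out expansion against a matrix
$(\Id+u\Sig)^{-1}$ is Silverstein's, except that our $u$ is a free deterministic
parameter. Rank estimates and martingale concentration are standard \cite{BS},
and from Yaskov \cite{Y14,Y16} we take the idea that a weak law for quadratic
forms suffices. Spectral equations with finite-size remainders appear in
\cite{Serd}, and resolvents at negative arguments are used in \cite{Ch,MS}, among
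many other places.

The closest formula we know is that of Stark and D\"ornemann
\cite[eq.~(2.10)]{SD}. With the identity as test matrix and a negative spectral
parameter, it rearranges to the case $\Delta=0$ of our identity \eqref{eq:key}.
They seek finer estimates under stronger hypotheses, and they insert into their
formula a bound on the Stieltjes transform that is proved separately. Our
observation is that this special case proves such a bound by itself, and with it
the limit theorem.

\section{Deformed Decompression}\label{sec:dd}

Let the entries of $\mat{Z}\in\mathbb{R}^{p\times n}$ be independent copies of a
random variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. For a positive semidefinite
$\Sig=\Sig_p\in\mathbb{R}^{p\times p}$, the sample covariance matrix and its
companion are
\[
  \mat{S}=\frac1n\Sig^{1/2}\mat{Z}\mat{Z}^\intercal\Sig^{1/2},
  \qquad
  \uS=\frac1n\mat{Z}^\intercal\Sig\mat{Z}.
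\]
They have the same nonzero eigenvalues. We let $n\to\infty$ with
$p/n\to c\in(0,\infty)$, under the hypothesis of \cite{DD}.

\begin{assumption}\label{ass}
The matrix $\Sig_p$ is deterministic or independent of $\mat{Z}$. Almost surely,
its empirical spectral distribution (ESD) tends weakly to a fixed probability
measure $\nu_{\Sig}$ on $[0,\infty)$.
\end{assumption}

A probability measure $\nu$ on $[0,\infty)$ has Stieltjes transform
$m(z)=\int(x-z)^{-1}\nu(\dd x)$, holomorphic on
$\Omega=\mathbb{C}\setminus[0,\infty)$. Since $-m$ maps $(-\infty,0)$ bijectively
onto an interval $(-a,0)$, $0<a\leq\infty$, the relation
\begin{equation}\label{eq:defR}
  R(-m(z))=z+\frac{1}{m(z)}
\end{equation}
defines the \emph{R-transform} on that interval, and elsewhere by analytic
continuation. The \emph{companion} of a law $\nu_c$ at aspect ratio $c$ is
$\unu_c=c\nu_c+(1-c)\delta_0$. We write $\um_c$ and $\uR_c$ for its Stieltjes
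transform and R-transform.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the ESD of $\mat{S}$ converges weakly, almost surely,
to a probability measure $\nu_c$ that depends only on $c$ and $\nu_{\Sig}$. The
transform $\uR_c$ is holomorphic on $\Omega$, and for all $c,\tau>0$,
\[
  \uR_{\tau c}(w)=\tau\,\uR_c(w),\qquad w\in\Omega.
\]
This relation determines $\nu_{\tau c}$ from $\nu_c$, $c$ and $\tau$ alone.
\end{theorem}
\end{tcolorbox}

In the notation of \cite{DD}, this is $\uR_\tau=\tau\uR$. The proof is in
Appendix~\ref{app:limit}.

\paragraph{A Bound at Finite Size.}
For $s,u>0$, put
\[
  v=\frac1n\tr(\uS+s\Id)^{-1},
  \qquad
  \Delta=su+\frac1n\tr\!\big[u\Sig(\Id+u\Sig)^{-1}\big]-1 .
\]
Here $v$ is the empirical companion Stieltjes transform at $-s$. We think of $u$
as a guess for $v$, and of $\Delta$ as the residual of that guess. The next
proposition, proved in Appendix~\ref{app:key}, says that any guess with a small
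residual is accurate.

\begin{proposition}\label{prop:key}
There is a sequence $\varepsilon_p\to0$, depending only on the law of $\xi$, such
that for all deterministic positive semidefinite $\Sig$ and all $s,u>0$,
\[
  s\,\E|v-u|\leq|\Delta|+\frac{\|\Sig\|}{s}\cdot\frac{p\varepsilon_p+1}{n}.
\]
\end{proposition}

The reason is an exact identity of the form
\[
  s(u-v)(1+\theta)=\Delta+\text{noise}.
\]
The random number $\theta$ is the normalized trace of a product of two positive
semidefinite matrices. We never need its limit, or even its concentration,
because $1+\theta\geq1$ and the factor can be dropped. Moreover, the condition
$\Delta=0$ reads $-s+1/u=\frac1n\tr[\Sig(\Id+u\Sig)^{-1}]$. By \eqref{eq:defR},
the left side becomes $\uR_c(-u)$ in the limit. The right side is $p/n$ times an
average over the population spectrum, which explains the scaling.

\section{Conclusions}\label{sec:conclusion}

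The scaling rule behind DD, and the limit theorem beneath it, follow from one
trace identity on the negative real axis. Positivity does the work usually
assigned to the analysis of a fixed-point equation.

\paragraph{Limitations.}
The sign of $\theta$ is available only for positive semidefinite $\Sig$ and
negative spectral arguments. The method gives no local information about spectral
edges, and the rate in Proposition~\ref{prop:key} is not sharp; see \cite{SD} for
better rates under a fourth moment assumption. We do not revisit the results of
\cite{DD} on stability of the flow or on generalized covariance matrices.

\appendix

\section{Notation and Standard Estimates}\label{app:tools}

Throughout, $\|\cdot\|$ is the operator norm and $\tr$ is the unnormalized trace.
Beyond textbook analysis and linear algebra, we quote only McDiarmid's inequality
\cite{McD}: if a function $f$ of $n$ independent random vectors changes by at most
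$b$ when any one of them is replaced, then
$\mathbb{P}(|f-\E f|\geq\delta)\leq2\exp(-2\delta^2/(nb^2))$. It serves only to
make the convergence almost sure. The next two lemmas are standard.

\begin{lemma}[Rank]\label{lem:rank}
If $\mat{A},\mat{A}'$ are positive semidefinite and $s>0$, then for every $\mat{C}$,
\[
  \big|\tr\big(\mat{C}[(\mat{A}+s\Id)^{-1}-(\mat{A}'+s\Id)^{-1}]\big)\big|
  \leq s^{-1}\|\mat{C}\|\rank(\mat{A}-\mat{A}').
\]
\end{lemma}

\begin{proof}
Both inverses lie between $0$ and $s^{-1}\Id$, so their difference has norm at
most $s^{-1}$. It equals
$(\mat{A}+s\Id)^{-1}(\mat{A}'-\mat{A})(\mat{A}'+s\Id)^{-1}$, so it has the rank of
$\mat{A}-\mat{A}'$. A trace is bounded by rank times norm.
\end{proof}

\begin{lemma}[Quadratic Forms]\label{lem:quad}
There is a sequence $\varepsilon_p\to0$ such that a column $\vect{z}$ of $\mat{Z}$
satisfies
$\E|\vect{z}^\intercal\mat{M}\vect{z}-\tr\mat{M}|\leq p\varepsilon_p\|\mat{M}\|$
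for every deterministic $\mat{M}\in\mathbb{R}^{p\times p}$.
\end{lemma}

\begin{proof}
Take $\|\mat{M}\|=1$, and write $z_i^2=a_i+b_i$ with $a_i=\min\{z_i^2,p^{1/4}\}$.
Then
\[
  \vect{z}^\intercal\mat{M}\vect{z}-\tr\mat{M}
  =\sum_{i<j}(M_{ij}+M_{ji})z_iz_j+\sum_iM_{ii}(a_i-\E a_i)
   +\sum_iM_{ii}(b_i-\E b_i).
\]
Each of the first two sums has orthogonal terms, so their second moments are at
most $2\sum_{i,j}M_{ij}^2\leq2p$ and $p^{3/2}$. The third has mean absolute value
at most $2p\,\E b_1$. Thus
$\varepsilon_p=\sqrt{2/p}+p^{-1/4}+2\,\E(\xi^2-p^{1/4})_+$ works.
\end{proof}

\section{Proof of the Scaling Rule}\label{app:proof}

\subsection{The Key Identity}\label{app:key}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $\vect{z}_1,\dots,\vect{z}_n$ be the columns of $\mat{Z}$ and
$\vect{x}_k=n^{-1/2}\Sig^{1/2}\vect{z}_k$, so that
$\mat{S}=\sum_k\vect{x}_k\vect{x}_k^\intercal$. Set
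\[
  \mat{G}=(\mat{S}+s\Id)^{-1},\qquad
  \mat{G}_k=(\mat{S}-\vect{x}_k\vect{x}_k^\intercal+s\Id)^{-1},\qquad
  \mat{B}=(\Id+u\Sig)^{-1},
\]
\[
  \theta=\frac1n\tr(\Sig\mat{B}\mat{G}),\qquad
  d_k=\frac{1}{1+\vect{x}_k^\intercal\mat{G}_k\vect{x}_k},\qquad
  e_k=\vect{x}_k^\intercal\mat{B}\mat{G}_k\vect{x}_k-\theta .
\]
Then $0<d_k\leq1$. Also $\theta\geq0$, since $\Sig\mat{B}$ and $\mat{G}$ are
symmetric positive semidefinite.

The Sherman--Morrison formula gives $\mat{G}\vect{x}_k=d_k\mat{G}_k\vect{x}_k$, and
hence $\vect{x}_k^\intercal\mat{G}\vect{x}_k=1-d_k$. Summing over $k$ gives
$\tr(\mat{G}\mat{S})$. This trace is also the sum of $\lambda/(\lambda+s)$ over the
eigenvalues of $\mat{S}$, or equally of $\uS$. Therefore
\[
  \frac1n\tr(\mat{G}\mat{S})=1-sv,\qquad \frac1n\sum_kd_k=sv,
\]
and in turn
\[
  \frac1n\tr(\mat{B}\mat{G}\mat{S})
  =\frac1n\sum_kd_k\,\vect{x}_k^\intercal\mat{B}\mat{G}_k\vect{x}_k
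  =sv\theta+\frac1n\sum_kd_ke_k .
\]
Since $u\Sig\mat{B}=\Id-\mat{B}$ and $\Id=s\mat{G}+\mat{G}\mat{S}$, we have
\[
  u\Sig\mat{B}=su\,\Sig\mat{B}\mat{G}+\mat{G}\mat{S}-\mat{B}\mat{G}\mat{S}.
\]
Apply $\frac1n\tr$ and add $su-1$ to both sides. The left side becomes $\Delta$,
and we obtain
\begin{equation}\label{eq:key}
  \boxed{\;s(u-v)(1+\theta)=\Delta+\frac1n\sum_{k=1}^n d_ke_k.\;}
\end{equation}
Consequently $s|v-u|\leq|\Delta|+\frac1n\sum_k|e_k|$.

To bound $e_k$, note that $\mat{M}_k=\Sig^{1/2}\mat{B}\mat{G}_k\Sig^{1/2}$ is
independent of $\vect{z}_k$ and has norm at most $\|\Sig\|/s$, and that
\[
  ne_k=\big(\vect{z}_k^\intercal\mat{M}_k\vect{z}_k-\tr\mat{M}_k\big)
       +\tr\big(\Sig\mat{B}(\mat{G}_k-\mat{G})\big).
\]
Lemma~\ref{lem:quad} applies to the first term, conditionally on $\mat{M}_k$, and
Lemma~\ref{lem:rank} applies to the second. Together they give
$n\,\E|e_k|\leq(p\varepsilon_p+1)\|\Sig\|/s$.
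\end{proof}

\subsection{Passing to the Limit}\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $s>0$, define $u=u(s)\in(0,1/s]$ by
\begin{equation}\label{eq:u}
  su+c\int\frac{tu}{1+tu}\,\nu_{\Sig}(\dd t)=1 .
\end{equation}
This is possible because the left side increases continuously and strictly from
$0$ to $\infty$ with $u$. If $\Sig$ is random, expectations below are conditional
on $\Sig$.

\medskip\noindent\emph{Step 1: $v\to u(s)$ almost surely.}
Fix $L>0$, and let $N_L$ count the eigenvalues of $\Sig$ above $L$. Replacing them
by zero changes $\Delta$ by at most $N_L/n$. It changes $\uS$ by rank at most
$N_L$, and so changes $sv$ by at most $N_L/n$, by Lemma~\ref{lem:rank}.
Proposition~\ref{prop:key} for the modified matrix thus gives
\[
  s\,\E|v-u|\leq|\Delta|+\frac{2N_L}{n}+\frac Ls\cdot\frac{p\varepsilon_p+1}{n}.
\]
By Assumption~\ref{ass} and \eqref{eq:u}, $\Delta\to0$ and
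$\limsup N_L/n\leq c\,\nu_{\Sig}([L,\infty))$. Letting $n\to\infty$ and then
$L\to\infty$ shows that $\E|v-u|\to0$. Next, $v-\frac1n\tr\mat{G}=(n-p)/(ns)$ is
constant, so by Lemma~\ref{lem:rank}, replacing one column of $\mat{Z}$ changes $v$
by at most $2/(ns)$. McDiarmid's inequality gives
$\mathbb{P}(|v-\E v|\geq\delta)\leq2e^{-ns^2\delta^2/2}$, and the Borel--Cantelli
lemma completes the step.

\medskip\noindent\emph{Step 2: the limiting law.}
Almost surely, Step~1 holds for all rational $s>0$ at once. Any vague subsequential
limit $\mu$ of the ESDs of $\uS$ then satisfies $\int(x+s)^{-1}\mu(\dd x)=u(s)$ for
these $s$. These values determine $\mu$, by the identity theorem and Stieltjes
inversion. As $s\to\infty$ we have $u(s)\to0$, so $su(s)\to1$ by \eqref{eq:u}, and
$\mu$ has mass one. By Helly's theorem, the ESD of $\uS$ converges weakly to $\mu$.
The two spectra differ only in their zeros, so the ESD of $\mat{S}$ converges
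weakly to $\nu_c=c^{-1}\mu+(1-c^{-1})\delta_0$, and $\unu_c=\mu$.

\medskip\noindent\emph{Step 3: the R-transform.}
The function $r(w)=\int t(1-tw)^{-1}\nu_{\Sig}(\dd t)$ is holomorphic on $\Omega$,
because its integrand is bounded by $1/\operatorname{dist}(w,[0,\infty))$. Dividing
\eqref{eq:u} by $u(s)=\um_c(-s)$ gives
\[
  c\,r(-\um_c(z))=z+\frac{1}{\um_c(z)}
\]
for negative rational $z=-s$. Since $-\um_c$ maps $\Omega$ into $\Omega$, the
identity theorem extends this to all $z\in\Omega$. Comparing with \eqref{eq:defR},
\begin{equation}\label{eq:R}
  \uR_c(w)=c\int\frac{t}{1-tw}\,\nu_{\Sig}(\dd t),\qquad w\in\Omega .
\end{equation}
The integral does not involve $c$, so $\uR_{\tau c}=\tau\uR_c$. Finally, by
\eqref{eq:u} at ratio $\tau c$, the value $\um_{\tau c}(-s)$ is the only $u>0$ with
$su+\tau u\uR_c(-u)=1$. Hence $\nu_c$, $c$ and $\tau$ determine $\nu_{\tau c}$.
\end{proof}

\section{Other Descriptions of the Model}\label{app:remarks}

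\paragraph{Free Multiplicative Convolution.}
In \cite{DD}, the limit $\nu_c$ is also written as
$\nu_{\Sig}\boxtimes\mathrm{MP}_c$. This too can be read from \eqref{eq:u}. If
$\nu_{\Sig}=\delta_0$, both measures are $\delta_0$. Otherwise, let
$\psi_\nu(x)=\int tx(1-tx)^{-1}\nu(\dd t)$ for $x<0$, with inverse $\chi_\nu$ and
S-transform $S_\nu(y)=(1+y)\chi_\nu(y)/y$. For $u=u(s)$ and $y=(su-1)/c$, Step~2
and \eqref{eq:u} give
\[
  \psi_{\nu_c}(-1/s)=y=\psi_{\nu_{\Sig}}(-u).
\]
Since $1/s=u/(1+cy)$, it follows that $S_{\nu_c}(y)=S_{\nu_{\Sig}}(y)/(1+cy)$ for
small $y<0$. As $S_{\mathrm{MP}_c}(y)=1/(1+cy)$, this is the product rule that
characterizes $\nu_{\Sig}\boxtimes\mathrm{MP}_c$ \cite{BV}.

\paragraph{Principal Submatrices.}
Let $\mat{S}_q$ be a $q\times q$ sample covariance matrix with $q=O(n)$, and let
$\mat{P}$ select $p$ of its coordinates, with $(\mat{P},\Sig_q)$ independent of
$\mat{Z}\in\mathbb{R}^{q\times n}$. In \cite{DD}, the submatrix
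$\mat{P}\mat{S}_q\mat{P}^\intercal$ is placed in the model by taking $\mat{Z}$
Gaussian or $\Sig_q$ diagonal. As the universality results of \cite{BZ,Y14}
suggest, neither condition is needed. Put $\Sig=\mat{P}\Sig_q\mat{P}^\intercal$. By
polar decomposition, $\mat{P}\Sig_q^{1/2}=\Sig^{1/2}\mat{V}$ with
$\mat{V}\mat{V}^\intercal=\Id$, so the submatrix is $\mat{S}$ with $\mat{Z}$
replaced by $\mat{V}\mat{Z}$. Given $(\mat{P},\Sig_q)$, the columns of
$\mat{V}\mat{Z}$ are independent. They satisfy Lemma~\ref{lem:quad} with
$q\varepsilon_q=o(n)$ in place of $p\varepsilon_p$, as one sees by applying that
lemma to $\mat{V}^\intercal\mat{M}\mat{V}$. Appendix~\ref{app:proof} uses nothing
else about the data. The ESD of the submatrix therefore converges to $\nu_c$
whenever $p/n\to c$ and the ESD of $\mat{P}\Sig_q\mat{P}^\intercal$ converges to
$\nu_{\Sig}$.

\end{document}
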